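# A short inductive proof of the inverse moment bound for a general class of null proportion estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg (BH) procedure gains power when it is run with an estimate of the number of true null hypotheses. Meah and Döhler showed that all estimators in a large class, which contains Storey's estimator and a modified Pounds–Cheng estimator, satisfy an inverse moment bound for each true null, and therefore control the false discovery rate (FDR). Their proof combines three results on the convex order with a formula for the binomial distribution. A more elementary argument has since been given for a weaker, summed form of the bound. Here the full statement is derived from one algebraic identity by induction on the number of nulls. The proof uses no convexity, no comparison distribution and no binomial calculation. It also covers two adjustments for discrete tests.

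*Keywords:* false discovery rate, plug-in BH procedure, inverse moments, discrete tests

## 1. Introduction

### 1.1. Background

The FDR of a multiple testing procedure is the expected fraction of its rejections that are true null hypotheses. For $m$ independent tests with $m_0$ true nulls, the procedure of Benjamini and Hochberg (1995) at level $\alpha$ has FDR at most $\alpha m_0/m$. To recover the lost factor, the *plug-in BH procedure* uses an estimate $\widehat m_0$ of $m_0$ and rejects the hypotheses with the $\hat k$ smallest $p$-values, where

$$
\hat k=\max\Big\{\ell\in\{0,\dots,m\}:\ p_{(\ell)}\le \frac{\alpha\ell}{\widehat m_0}\Big\}. \tag{1}
$$

Here $p_{(1)}\le\dots\le p_{(m)}$ are the sorted $p$-values and $p_{(0)}=0$. Two common choices are

$$
\widehat m_0^{\rm Storey}=\frac{1+\sum_{i=1}^m\mathbf 1\{p_i>\lambda\}}{1-\lambda}
\qquad\text{and}\qquad
\widehat m_0^{\rm PC}=2+2\sum_{i=1}^m p_i . \tag{2}
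$$

The first, with $\lambda\in[0,1)$, is due to Storey et al. (2004). The second is the modification by Meah and Döhler (2026) of an estimator of Pounds and Cheng (2006).

FDR control for (1) is usually obtained by bounding an inverse moment of $\widehat m_0$; see Benjamini et al. (2006), Sarkar (2008) and Blanchard and Roquain (2009). Meah and Döhler (2026, Proposition 2.1) established this bound for a class of estimators in which each $p$-value may be transformed by its own function. After passing to uniform $p$-values, their proof invokes four results:

1. two-point laws are extremal in the convex order;
2. rescaled Bernoulli variables are ordered in the convex order;
3. the convex order is preserved under convolution;
4. the inverse moment of a binomial variable has a closed form.

The closest later work is that of Ignatiadis et al. (2026), who treat plug-in estimators through compound e-values; see also Zhao and Zhou (2024). They obtain FDR control for the same class, and for an improved procedure, by more elementary means. To do so, they bound the *sum* of the inverse moments over the true nulls. They point out that this is easier than the stronger bound for each individual null (conditions (5) and (6) in their paper). To our knowledge, the convex order argument has remained the only proof of the individual bound for the whole class.

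### 1.2. Contributions

This note shows that the individual bound also has a very short proof.

- We prove the result of Meah and Döhler at full strength: for every true null, with different transformations, and for super-uniform $p$-values. The four results listed above are replaced by an induction whose step is a single chain of inequalities.
- The induction sees the transformed $p$-values only through their ranges and means. It therefore applies unchanged to the rescaled and conditional mean estimators for discrete tests.

The rest of this section fixes the model and recalls how inverse moments bound the FDR. Section 2 states the main result and the lemma behind it, Section 3 treats discrete tests, and Section 4 concludes. All proofs are in Appendix A, and none relies on an external result.

### 1.3. Distributional assumptions

Let $p=(p_1,\dots,p_m)$ take values in $[0,1]^m$. Let $\mathcal H_0$ be the set of indices of the true nulls, so that $m_0=|\mathcal H_0|$. We assume throughout that

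$$
p_1,\dots,p_m\ \text{are mutually independent}, \tag{Indep}
$$

$$
\mathbf P(p_i\le t)\le t\quad\text{for all } t\ge 0 \text{ and } i\in\mathcal H_0 . \tag{SuperUnif}
$$

The $p$-values may be discrete or continuous, and their laws may differ. The FDR of (1) is

$$
\mathrm{FDR}=\sum_{h\in\mathcal H_0}\mathrm E\Big[\frac{\mathbf 1\{h\text{ is rejected}\}}{\hat k\vee 1}\Big].
$$

We suppose $m_0\ge1$, since otherwise there is nothing to prove.

### 1.4. From inverse moments to FDR control

Write $p_{0,h}$ for the vector $p$ with its $h$-th entry set to $0$. The following criterion is due to Blanchard and Roquain (2009, Theorem 11). We include a proof so that the note is self-contained.

**Theorem 1.1.** *Let $\widehat m_0:[0,1]^m\to(0,\infty)$ be measurable and non-decreasing in each coordinate. Under (Indep) and (SuperUnif), procedure (1) satisfies*

$$
\mathrm{FDR}\le\alpha\sum_{h\in\mathcal H_0}\mathrm E\Big[\frac1{\widehat m_0(p_{0,h})}\Big].
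$$

*In particular, $\mathrm{FDR}\le\alpha$ whenever*

$$
\mathrm E\Big[\frac1{\widehat m_0(p_{0,h})}\Big]\le\frac1{m_0}\qquad\text{for every }h\in\mathcal H_0. \tag{IMC}
$$

## 2. The general result for plug-in estimators

Let $U$ be uniform on $[0,1]$. Let $\mathcal G$ be the set of non-decreasing functions $g:[0,1]\to[0,1]$ with $\mathrm E\,g(U)>0$. The class $\mathcal F$ of Meah and Döhler consists of the estimators

$$
\widehat m_0(p)=\frac1{\min(\nu_1,\dots,\nu_m)}+\sum_{i=1}^m\frac{g_i(p_i)}{\nu_i},
\qquad g_i\in\mathcal G,\quad \nu_i=\mathrm E\,g_i(U). \tag{3}
$$

The choices $g_i(u)=\mathbf 1\{u>\lambda\}$ and $g_i(u)=u$ give the two estimators in (2). Their main result is the following.

**Proposition 2.1** (Meah and Döhler, 2026). *Under (Indep) and (SuperUnif), every $\widehat m_0\in\mathcal F$ satisfies (IMC), and procedure (1) based on $\widehat m_0$ has $\mathrm{FDR}\le\alpha$.*

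Call the first term in (3) $c$. Every summand then lies in $[0,c]$, and the null summands have mean at least one. The next lemma shows that, for independent summands, this is all that is needed.

**Lemma 2.1.** *Let $c\ge1$, and let $(Y_i)_{i\in I}$ be finitely many independent random variables with $0\le Y_i\le c$ and $\mathrm E\,Y_i\ge1$. For $A\subseteq I$ put $D_A=c+\sum_{i\in A}Y_i$. Then*

$$
\mathrm E\Big[\frac1{D_A}\Big]\le\frac1{|A|+1}.
$$

The idea is to work with the deficits $c-Y_i$, which complete $D_A$ to a constant:

$$
(|A|+1)\,c=D_A+\sum_{i\in A}(c-Y_i). \tag{4}
$$

Divide by $D_A$, and delete $Y_i$ from the denominator of the $i$-th deficit. This can only increase the fraction. It also makes numerator and denominator independent, and leaves an inverse moment with one summand fewer, to which induction applies.

Deleting a summand to gain independence is a standard device, familiar from Chen (1975) and from the argument in Remark 2.1 below. We claim as new only its application to the deficits and the resulting induction.

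**Remark 2.1** (The summed bound). The summed approach of Zhao and Zhou (2024) and Ignatiadis et al. (2026, Proposition 4.12) can be put as follows. Set $Y_i=g_i(p_i)/\nu_i$ and $W_h=1/\nu_h+\sum_{i\in\mathcal H_0\setminus\{h\}}Y_i$. Then $W_h$ is independent of $Y_h$, and $\sum_{i\in\mathcal H_0}Y_i\le W_h\le\widehat m_0(p_{0,h})$. Hence

$$
\sum_{h\in\mathcal H_0}\mathrm E\Big[\frac1{W_h}\Big]\le \mathrm E\Big[\sum_{h\in\mathcal H_0}\frac{Y_h}{W_h}\Big]\le 1 .
$$

If only FDR control is wanted, this route is as short as ours. When all $g_i$ coincide, (IMC) can be recovered from it by passing to uniform $p$-values and using symmetry. For different $g_i$, however, the individual terms need not be at most $1/m_0$. Take two uniform nulls with $g_1\equiv1$ and $g_2(u)=\mathbf 1\{u>1/2\}$. Then $\mathrm E[1/W_1]=2/3$ and $\mathrm E[1/W_2]=1/3$. So this argument does not by itself yield (IMC) for $\mathcal F$.

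## 3. Estimators adjusted for discrete $p$-values

Suppose now that $\mathbf P(p_i\le t)\le F_i(t)\le t$ for $i\in\mathcal H_0$ and $t\in[0,1]$. Here $F_1,\dots,F_m$ are known super-uniform distribution functions, each with finitely many atoms, the largest of which is $1$. Fix $g\in\mathcal G$, put $\nu=\mathrm E\,g(U)$, and let $q_i\sim F_i$. Meah and Döhler (2026, Propositions 3.1 and 3.2) use the $F_i$ to reduce conservativeness in the following two ways.

The first changes the normalising constants to $\nu_i^{\rm resc}=\mathrm E\,g(q_i)$, which gives

$$
\widehat m_0^{\rm resc}=\frac1{\min_i\nu_i^{\rm resc}}+\sum_{i=1}^m\frac{g(p_i)}{\nu_i^{\rm resc}} .
$$

The second changes the transformation. Let $0<s_1<\dots<s_L=1$ be the atoms of $F_i$, and let $s_0=0$. Put $\bar g_i(0)=0$, and on $(s_{k-1},s_k]$ let $\bar g_i$ equal the average of $g$ over $(F_i(s_{k-1}),F_i(s_k)]$. This gives

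$$
\widehat m_0^{\rm mean}=\frac1\nu+\sum_{i=1}^m\frac{\bar g_i(p_i)}{\nu}.
$$

The original treatment needs a quantile transformation for the first estimator and a further convex order lemma for the second. With Lemma 2.1 it suffices to check a mean.

**Proposition 3.1.** *Under (Indep), both $\widehat m_0^{\rm resc}$ and $\widehat m_0^{\rm mean}$ satisfy (IMC), and procedure (1) based on either has $\mathrm{FDR}\le\alpha$.*

## 4. Discussion

We have reduced the inverse moment bound for $\mathcal F$ to identity (4), the monotonicity of $x\mapsto1/x$, and the product rule for expectations of independent variables. Different transformations need no extra step, because the induction never compares one summand with another.

Nothing is lost in the constant. The same induction gives the sharp factor $1-(1-1/c)^{m_0}$, and the binomial formula used in the original proof appears as its equality case (Remark A.1).

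Lemma 2.1 could also be reached through the classical representation $1/(1+s)=\int_0^1t^s\,dt$ of Chao and Strawderman (1972). That route still needs a convexity bound for each factor of the generating function, followed by an integration. The induction avoids both.

## Appendix A. Auxiliary results and proofs

### A.1. A standard fact

**Lemma A.1.** *Let $X$ and $Z$ take values in $[0,1]$, with $\mathbf P(X\le t)\le\mathbf P(Z\le t)$ for all $t$. Then $\mathrm E\,g(X)\ge\mathrm E\,g(Z)$ for every non-decreasing $g:[0,1]\to[0,1]$.*

*Proof.* Each set $\{g>s\}$ is empty or of the form $(t,1]$ or $[t,1]$. Hence $\mathbf P(g(X)>s)\ge\mathbf P(g(Z)>s)$. Integrate over $s\in[0,1]$. ∎

### A.2. Proofs of the results

*Proof of Lemma 2.1.* We use induction on $n=|A|$. For $n=0$ the claim is $1/c\le1$. For $n\ge1$, divide (4) by $D_A$ and take expectations:

$$
\begin{aligned}
(n+1)\,c\;\mathrm E\Big[\frac1{D_A}\Big]
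&=1+\sum_{i\in A}\mathrm E\Big[\frac{c-Y_i}{D_A}\Big]\\
&\le 1+\sum_{i\in A}\mathrm E[c-Y_i]\;\mathrm E\Big[\frac1{D_{A\setminus\{i\}}}\Big]
\;\le\; 1+n\cdot\frac{c-1}{n}=c .
\end{aligned} \tag{A.1}
$$

The first inequality holds because $c-Y_i\ge0$, $D_A\ge D_{A\setminus\{i\}}$, and $Y_i$ is independent of $D_{A\setminus\{i\}}$. The second uses $\mathrm E\,Y_i\ge1$ and the induction hypothesis. Dividing by $(n+1)c$ finishes the proof. ∎

*Proof of Proposition 2.1.* Put $c=1/\min_i\nu_i\ge1$ and $Y_i=g_i(p_i)/\nu_i\in[0,c]$. For $i\in\mathcal H_0$, (SuperUnif) and Lemma A.1 give $\mathrm E\,Y_i\ge1$. Fix $h\in\mathcal H_0$ and let $A=\mathcal H_0\setminus\{h\}$. All terms in (3) are non-negative, so $\widehat m_0(p_{0,h})\ge D_A$. Lemma 2.1 yields

$$
\mathrm E\Big[\frac1{\widehat m_0(p_{0,h})}\Big]\le\mathrm E\Big[\frac1{D_A}\Big]\le\frac1{m_0},
$$

which is (IMC). Since $\widehat m_0$ is non-decreasing in each coordinate, Theorem 1.1 gives $\mathrm{FDR}\le\alpha$. ∎

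*Proof of Theorem 1.1.* The argument is that of Blanchard and Roquain (2008, Lemma 3.2; 2009). Fix $h\in\mathcal H_0$ and condition on $(p_i)_{i\ne h}$, so that $M=\widehat m_0(p_{0,h})$ is a constant. Raising $p_h$ lowers neither an order statistic nor $\widehat m_0$. Hence $\hat k=k(p_h)$ for a non-increasing function $k$.

Let $B$ be the set of values of $p_h$ for which $h$ is rejected. By (1) and $\widehat m_0\ge M$, every $u\in B$ satisfies $k(u)\ge1$ and $u\le\alpha k(u)/M$.

If $B\neq\emptyset$, choose $v\in B$ minimising the integer $k(v)$, and call the minimum $r$. Then $u\le\alpha r/M$ for all $u\in B$. This is clear if $k(u)=r$, and if $k(u)>r$ then $u<v\le\alpha r/M$. By (Indep) and (SuperUnif),

$$
\mathrm E\Big[\frac{\mathbf 1\{h\text{ is rejected}\}}{\hat k\vee1}\;\Big|\;(p_i)_{i\ne h}\Big]
\le\frac1r\cdot\frac{\alpha r}{M}=\frac\alpha M .
$$

The bound $\alpha/M$ is trivial if $B=\emptyset$. Take expectations and sum over $h\in\mathcal H_0$. ∎

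*Proof of Proposition 3.1.* Besides independence, the proof of Proposition 2.1 used only that $\widehat m_0=c+\sum_iY_i$, where each $Y_i\in[0,c]$ is a non-decreasing function of $p_i$, and $\mathrm E\,Y_i\ge1$ for $i\in\mathcal H_0$. We check these properties.

For $\widehat m_0^{\rm resc}$, Lemma A.1 gives $\nu_i^{\rm resc}\ge\nu>0$, and $\mathrm E\,g(p_i)\ge\nu_i^{\rm resc}$ for $i\in\mathcal H_0$. Take $c=1/\min_i\nu_i^{\rm resc}$ and $Y_i=g(p_i)/\nu_i^{\rm resc}$.

For $\widehat m_0^{\rm mean}$, the values of $\bar g_i$ on $(0,1]$ are averages of $g$ over consecutive intervals. So $\bar g_i$ is non-decreasing with values in $[0,1]$. For $i\in\mathcal H_0$, Lemma A.1 gives

$$
\mathrm E\,\bar g_i(p_i)\ge\mathrm E\,\bar g_i(q_i)=\sum_{k=1}^L\int_{F_i(s_{k-1})}^{F_i(s_k)}g(u)\,du=\nu .
$$

Take $c=1/\nu$ and $Y_i=\bar g_i(p_i)/\nu$. ∎

**Remark A.1** (The sharp constant). In Lemma 2.1, let $b_n$ be the maximum of $(n+1)\,\mathrm E[1/D_A]$ over sets $A$ of size $n$. Then $b_0=1/c$, and the first inequality in (A.1) gives $c\,b_n\le1+(c-1)\,b_{n-1}$. Therefore

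$$
b_n\le1-(1-1/c)^{n+1}.
$$

If every $Y_i$ takes values in $\{0,c\}$ and has mean one, then $(c-Y_i)/D_A=(c-Y_i)/D_{A\setminus\{i\}}$, and equality holds throughout. This is the binomial formula of Chao and Strawderman (1972). In particular, the bound $1/m_0$ in Propositions 2.1 and 3.1 can be multiplied by $1-(1-1/c)^{m_0}$, a refinement that is also implicit in the convex order proof.
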